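\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lm}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{cor}[thm]{COROLLARY}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Subadditivity under Convex Constraints on the Hessian: Gaussian Reference Measures are Extremal for the Variance but not for the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussians are the extremal trial densities in the entropy form of the Brascamp--Lieb inequality. We ask whether they are also the extremal reference measures. The measures considered are $e^{-V}{\rm d}x$, where $V$ is $C^2$, and its Hessian is integrable and takes values in a given convex set of positive definite matrices. For subadditivity of the variance the answer is yes, for every such set and every weighted family of linear marginals. The proof rests on a covariance identity: the Brascamp--Lieb variance inequality becomes an equality once the gradient and the Hessian are averaged against a suitable random measure. For the entropy the answer is no in general. Among potentials whose Hessian grows at most polynomially and has condition number at most $L$ at each point, the worst constant for the $n$ coordinate marginals is at most $L$ for the variance, but lies between $n^{(L-1)/(2L)}$ and $1+\frac{L-1}{2\sqrt L}\sqrt{n-1}$ for the entropy. We also obtain lower bounds for the spectral gaps of the Gibbs sampler and of hit-and-run that require no comparison between the Hessians at different points.
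\end{abstract}

\medskip
\centerline{Mathematics Subject Classification Numbers: 26D15, 60E15, 94A17}

\section{Introduction}

Let $\mu=e^{-V}{\rm d}x$ be a probability measure on $\R^n$, and write $H=\nabla^2V$. We call $\mu$ {\em admissible} if $V$ is $C^2$, $H(x)$ is positive definite for every $x$, and $\int\|H\|\dd\mu<\infty$. Given a nonempty convex set $\K$ of positive definite matrices, let $\MM(\K)$ be the class of admissible measures with $H(x)\in\K$ for all $x$. For each $M\in\K$, this class contains the centered Gaussian measure $\gamma_M$ with covariance $M^{-1}$.

The entropy of a probability density $f$ with respect to $\mu$ is
$$S(f)=\int f\ln f\dd\mu\ .$$
For a subspace $E$ of $\R^n$, let $P_E$ be the orthogonal projection onto $E$, and let $f_{(E)}$ be the conditional expectation of $f$ given $P_Ex$. When $f$ is a probability density, $f_{(E)}$ is the density of the marginal of $f\mu$ with respect to the marginal of $\mu$. Every linear map generates the same $\sigma$-algebra as some $P_E$, so this covers all linear marginals.

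Fix subspaces $E_1,\dots,E_m$, positive numbers $c_1,\dots,c_m$, and a constant $\kappa$. This paper answers two questions.
\medskip

\noindent{\it (1)} Suppose that
\begin{equation}\label{ent}
\sum_{j=1}^mc_jS(f_{(E_j)})\le\kappa\,S(f)\qquad\text{for all probability densities }f
\end{equation}
whenever the reference measure is a Gaussian $\gamma_M$ with $M\in\K$. Does (\ref{ent}) then hold for every reference measure in $\MM(\K)$?
\medskip

\noindent{\it (2)} Does the same implication hold for the inequality
\begin{equation}\label{var}
\sum_{j=1}^mc_j\Var_\mu(f_{(E_j)})\le\kappa\Var_\mu(f)\qquad\text{for all }f\in L^2(\mu)\ ?
\end{equation}

Inequality (\ref{var}) is the second order expansion of (\ref{ent}) at $f=1$. It can also be read as superadditivity of the Fisher information for every parametric family through $\mu$, since the score of a marginal family is the conditional expectation of the score.

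The questions come from the paper of Carlen and Cordero-Erausquin \cite{CC}. They show that subadditivity of the entropy is dual to a Brascamp--Lieb type inequality for an arbitrary reference measure. For Lebesgue measure they then show that Gaussian trial densities determine the best constant. Here the reference measure varies as well.

For a first example, let $\K=\{M\}$ and $E_j=\R a_j$. The best constant in both (\ref{ent}) and (\ref{var}) is then the norm of
\begin{equation}\label{frame}
\sum_{j=1}^mc_j\,\frac{Ra_j}{|Ra_j|}\otimes\frac{Ra_j}{|Ra_j|}\ ,\qquad R=M^{-1/2}\ .
\end{equation}
This is a form of the geometric Brascamp--Lieb inequality, and (\ref{frame}) is the matrix behind the change of variables in \cite{CC}. The semigroup proofs \cite{CLL,CC,BCLM} use a flow that commutes with taking marginals. Courtade \cite{Cou} treats reference measures that split along the given subspaces. A general member of $\MM(\K)$ offers neither structure.

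For a second example, let $\K$ be the set of matrices between $\alpha\,\id$ and $\beta\,\id$. Ascolani, Lavenant and Zanella \cite{ALZ} proved sharp entropy inequalities for the Gibbs sampler under global bounds of this kind, and treated hit-and-run as well. Arnese and Lacker \cite{AL} deduced from their work a subadditivity inequality with constant $\beta/\alpha$. Other results for non-product measures assume weak dependence or contractive couplings; see Wu \cite{Wu}, Marton \cite{Ma}, and Caputo and Salez \cite{CS}.

For a third example, let $L\ge1$ and
$$\K_L=\{M>0\ :\ \lambda_{\max}(M)\le L\,\lambda_{\min}(M)\}\ .$$
This is a convex cone, since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave. The Hessian of a measure in $\MM(\K_L)$ is well conditioned at each point, but its size may vary without bound. This example will separate the two questions. Our main conclusion is the following.
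\medskip

{\it The answer to (2) is yes, for every convex set $\K$ of positive definite matrices and every choice of subspaces and weights. The answer to (1) is no: it fails for the coordinate axes and $\K=\K_L$, for each $L>1$, once $n$ is large.}
\medskip

The positive answer comes from a covariance identity. For every admissible $\mu$ we construct a random probability measure $\pi$ with mean $\mu$ such that
\begin{equation}\label{idintro}
\Cov_\mu(f,g)=\EE\left[\Big(\int\nabla f\dd\pi\Big)\cdot\Big(\int H\dd\pi\Big)^{-1}\Big(\int\nabla g\dd\pi\Big)\right]
\end{equation}
for all square integrable $C^1$ functions of finite energy, in the sense of Section 2. The quantity in brackets is the covariance of two linear functions under a Gaussian measure. That Gaussian belongs to $\MM(\K)$ if $\mu$ does, and the linear function replacing $f$ depends only on $P_Ex$ if $f$ does.

The closest identity we know is that of Helffer and Sj\"ostrand \cite{HS}, in which one inverts the sum of $H$ and a diffusion operator. In (\ref{idintro}) one inverts only an $n\times n$ matrix in the convex hull of the Hessians. To construct $\pi$ we rotate two independent copies through $45$ degrees. This device is old: it appears in correlation inequalities \cite{Gi} and in proofs of Gaussian optimality \cite{L,C,GN}. We iterate it on the reference measure, always keeping the difference and conditioning on the sum. As far as we know, the resulting identity is new.

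Section 2 proves (\ref{idintro}). Section 3 answers the two questions, and gives an entropy bound that replaces the false statement in (1) when the Hessian grows at most polynomially. We do not determine the worst entropy constant for a general $\K$. Section 4 draws consequences for covariances and marginals, and Section 5 treats the spectral gaps of two Markov chains.

\section{A covariance identity for log-concave measures}

We write $\rho(u)=\int u\dd\rho$, also for vector and matrix valued $u$. For a positive definite matrix $M$, put
$$\langle\xi,\eta\rangle_M=\xi\cdot M^{-1}\eta\ ,\qquad q(M,\xi)=|\xi|_M^2=\langle\xi,\xi\rangle_M\ .$$
The function $q$ is jointly convex, because $q(M,\xi)=\sup_v\,(2\xi\cdot v-v\cdot Mv)$. For admissible $\mu$, let $\mathcal D_\mu$ be the space of $f\in C^1(\R^n)\cap L^2(\mu)$ whose energy $\mu(q(H,\nabla f))$ is finite. For such $f$ the gradient is integrable, since $|\nabla f|^2\le\|H\|\,q(H,\nabla f)$.

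\begin{thm}\label{identity}
Let $\mu$ be admissible. There is a random probability measure $\pi$ on $\R^n$ with $\EE\pi=\mu$ such that, with $\bar H=\pi(H)$,
\begin{equation}\label{id}
\Cov_\mu(f,g)=\EE\,\big\langle\pi(\nabla f),\pi(\nabla g)\big\rangle_{\bar H}\qquad\text{for all }f,g\in\mathcal D_\mu\ .
\end{equation}
If $\mu\in\MM(\K)$, then $\bar H\in\K$ almost surely.
\end{thm}

The proof starts from two classical bounds. For admissible $\mu$ and $f\in\mathcal D_\mu$,
\begin{equation}\label{two}
q\big(\mu(H),\mu(\nabla f)\big)\ \le\ \Var_\mu(f)\ \le\ \mu\big(q(H,\nabla f)\big)\ .
\end{equation}
The upper bound is the variance inequality of Brascamp and Lieb \cite[Theorem 4.1]{BL}. The lower bound is a form of the Cram\'er--Rao inequality; see \cite{Cac}.

Let us check the lower bound under our hypotheses. Fix $v\in\R^n$ and $\chi\in C_c^\infty(\R^n)$, and put $w=\chi\,\partial_vV-\partial_v\chi$. Integration by parts gives
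$$\mu(w)=0\ ,\qquad\mu(fw)=\mu(\chi\,\partial_vf)\ ,\qquad\mu(w^2)=\mu\big((\partial_v\chi)^2+\chi^2\,v\cdot Hv\big)\ .$$
Apply the Cauchy--Schwarz inequality, and let $\chi$ increase to $1$ with $\|\nabla\chi\|_\infty\to0$. This yields $(v\cdot\mu(\nabla f))^2\le\Var_\mu(f)\ v\cdot\mu(H)v$. Now take $v=\mu(H)^{-1}\mu(\nabla f)$.

The two sides of (\ref{two}) agree when $H$ and $\nabla f$ are constant. We shall average $H$ and $\nabla f$ until they are constant, by an operation that preserves the variance in the mean.
\medskip

\noindent{\bf Proof of Theorem \ref{identity}:} For $s\in\R^n$ and a function $u$, define
\begin{align*}
A_su(y)&=\frac12\left[u\Big(\frac{s+y}{\sqrt2}\Big)+u\Big(\frac{s-y}{\sqrt2}\Big)\right]\ ,\\
D_su(y)&=\frac1{\sqrt2}\left[u\Big(\frac{s+y}{\sqrt2}\Big)-u\Big(\frac{s-y}{\sqrt2}\Big)\right]\ .
\end{align*}
By the chain rule,
\begin{equation}\label{chain}
\nabla D_su=A_s\nabla u\qquad\text{and}\qquad\nabla^2(2A_su)=A_s\nabla^2u\ .
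\end{equation}

Let $\rho=e^{-U}{\rm d}x$ be a probability measure with $U$ finite and convex. Let $\rho^s$ be the probability measure with density proportional to $e^{-2A_sU}$. It is well defined because $e^{-U}$ is bounded and integrable. If $X$ and $X'$ are independent with law $\rho$, and
$$\sigma=\frac{X+X'}{\sqrt2}\ ,\qquad Y=\frac{X-X'}{\sqrt2}\ ,$$
then $\rho^\sigma$ is the conditional law of $Y$ given $\sigma$. Moreover,
$$A_\sigma u(Y)=\frac{u(X)+u(X')}2\ ,\qquad D_\sigma u(Y)=\frac{u(X)-u(X')}{\sqrt2}\ .$$
It follows that, for $u\in L^1(\rho)$ in the first line and $u\in L^2(\rho)$ in the other two,
\begin{align}
\EE\,\rho^\sigma(A_\sigma u)&=\rho(u)\ ,\label{a}\\
\EE\Var_{\rho^\sigma}(A_\sigma u)&\le\tfrac12\Var_\rho(u)\ ,\label{b}\\
\EE\Var_{\rho^\sigma}(D_\sigma u)&=\Var_\rho(u)\ .\label{c}
\end{align}
Indeed, (\ref{b}) says that the mean conditional variance of $A_\sigma u(Y)$ is at most its variance. There is equality in (\ref{c}) because $\rho^s$ is even and $D_su$ is odd, so that the conditional mean of $D_\sigma u(Y)$ vanishes.

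We now iterate. Put $\mu_0=\mu$. Given $\sigma_1,\dots,\sigma_k$, let $\sigma_{k+1}$ have the law of the variable $\sigma$ associated with $\rho=\mu_k$, and put $\mu_{k+1}=\mu_k^{\sigma_{k+1}}$. Write
$$A^k=A_{\sigma_k}\cdots A_{\sigma_1}\ ,\qquad D^k=D_{\sigma_k}\cdots D_{\sigma_1}\ .$$
By (\ref{chain}), the potential of $\mu_k$ has Hessian $A^kH$, and $\nabla D^kf=A^k\nabla f$. Let $Y_k$ have conditional law $\mu_k$ given the whole sequence $(\sigma_l)$. Define random probability measures by
$$\pi_k(u)=\mu_k(A^ku)\ ,\qquad\hat\pi_k(u)=(A^ku)(Y_k)\ .$$
By (\ref{a}), both have mean $\mu$, and $\pi_k(u)$ is a martingale for each $u\in L^1(\mu)$. By (\ref{b}) and (\ref{c}), for $u,f\in L^2(\mu)$,
\begin{equation}\label{iter}
\EE\,|\hat\pi_k(u)-\pi_k(u)|^2\le2^{-k}\Var_\mu(u)\ ,\qquad\EE\Var_{\mu_k}(D^kf)=\Var_\mu(f)\ .
\end{equation}

Apply the martingale convergence theorem to a countable dense set of functions in $C_0(\R^n)$. It shows that $\pi_k$ converges vaguely, almost surely, to a random measure $\pi$ of mass at most one. By bounded convergence $\EE\pi=\mu$, so $\pi$ has mass one almost surely. For $u\in C_0(\R^n)$, bounded convergence and (\ref{iter}) give
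\begin{equation}\label{conv}
\EE\,|\pi_k(u)-\pi(u)|\to0\qquad\text{and}\qquad\EE\,|\hat\pi_k(u)-\pi(u)|\to0\ .
\end{equation}
Each of $\pi_k$, $\hat\pi_k$ and $\pi$ has mean $\mu$, and so defines a contraction from $L^1(\mu)$ to the integrable random variables. Hence (\ref{conv}) holds for every $u\in L^1(\mu)$.

Let $f\in\mathcal D_\mu$, and put $h=q(H,\nabla f)\in L^1(\mu)$. By convexity,
$$\|A^kH\|\le A^k\|H\|\qquad\text{and}\qquad q(A^kH,A^k\nabla f)\le A^kh\ .$$
Together with (\ref{iter}), this shows that almost surely $\mu_k$ is admissible and $D^kf\in\mathcal D_{\mu_k}$. Apply (\ref{two}) to $\mu_k$ and $D^kf$, and take expectations:
\begin{equation}\label{squeeze}
\EE\,q\big(\pi_k(H),\pi_k(\nabla f)\big)\ \le\ \Var_\mu(f)\ \le\ \EE\,q\big(\hat\pi_k(H),\hat\pi_k(\nabla f)\big)\ .
\end{equation}
The matrix $\bar H$ is almost surely finite and positive definite. By (\ref{conv}), both integrands in (\ref{squeeze}) therefore converge in probability to $q(\bar H,\pi(\nabla f))$. By Jensen's inequality they are bounded by $\pi_k(h)$ and $\hat\pi_k(h)$ respectively. These bounds converge in $L^1$, so the integrands are uniformly integrable. We conclude that
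$$\Var_\mu(f)=\EE\,q\big(\bar H,\pi(\nabla f)\big)\ .$$
Since $\pi$ does not depend on $f$, polarization gives (\ref{id}).

Finally, in finite dimension the mean of an integrable variable with values in a convex set belongs to that set. Thus $\bar H\in\K$ when $\mu\in\MM(\K)$. \qed
\medskip

\noindent{\bf Remark:} For the standard Gaussian, every $\mu_k$ equals $\mu$, and the $\sigma_k$ are independent standard Gaussian vectors. Given these vectors, $\pi$ is the law of
$$2^{-1/2}\sigma_1+\sum_{k\ge2}\pm\,2^{-k/2}\sigma_k$$
with independent fair signs. For instance, if $n=1$ and $f(x)=x^3-3x$, then $\pi(f')=3\sum_k2^{-k}(\sigma_k^2-1)$. Its second moment is $6$, which is the variance of $f$.

\section{The general subadditivity inequalities in $\MM(\K)$}

We begin with the Gaussian constant. Let $\Pi_E(M)$ be the projection onto $E$ that is orthogonal for $\langle\cdot,\cdot\rangle_M$. With $F=E^\perp$, its kernel is $MF$. In block notation for $\R^n=E\oplus F$, this gives
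\begin{equation}\label{block}
\Pi_E(M)\xi=\xi_E-M_{EF}M_{FF}^{-1}\xi_F\ ,\qquad
|\xi|_M^2-|\Pi_E(M)\xi|_M^2=\xi_F\cdot M_{FF}^{-1}\xi_F\ ,
\end{equation}
where $M_{FF}^{-1}$ is the inverse of the block $M_{FF}$. Define
\begin{equation}\label{kappa}
\kappa(M)=\max_{\xi\ne0}\frac{\sum_jc_j|\Pi_{E_j}(M)\xi|_M^2}{|\xi|_M^2}\ ,\qquad\kappa_{\mathcal G}(\K)=\sup_{M\in\K}\kappa(M)\ .
\end{equation}
When the $E_j$ are lines, $\kappa(M)$ is the norm of (\ref{frame}). Since an operator and its adjoint have the same norm, $\kappa(M)$ is also the best constant in
\begin{equation}\label{adj}
\Big|\sum_jc_j\xi_j\Big|_M^2\le\kappa(M)\sum_jc_j|\xi_j|_M^2\ ,\qquad\xi_j\in E_j\ .
\end{equation}

\begin{thm}\label{main}
Let $\K$ be a nonempty convex set of positive definite matrices. For all subspaces $E_j$ and weights $c_j>0$, the least $\kappa$ such that (\ref{var}) holds for every $\mu\in\MM(\K)$ is $\kappa_{\mathcal G}(\K)$. This is also the least $\kappa$ such that (\ref{var}) holds for every $\gamma_M$ with $M\in\K$.

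The same is true if the sums in (\ref{var}) and (\ref{kappa}) are replaced by integrals against a finite positive Borel measure on the set of subspaces.
\end{thm}

Call $\mu$ {\em uniformly convex} if $H\ge\alpha\,\id$ for some $\alpha>0$. Then $\mathcal D_\mu$ contains all $C^1$ functions whose gradient has polynomial growth. We reduce to this case several times, always in the same way. Fix $M_0\in\K$ and put
\begin{equation}\label{eps}
\mu_\epsilon=Z_\epsilon^{-1}e^{-\epsilon\,x\cdot M_0x/2}\,\mu\ ,
\end{equation}
where the normalizing constant $Z_\epsilon$ tends to $1$ as $\epsilon\to0$. If $\mu\in\MM(\K)$, then $\mu_\epsilon$ is uniformly convex, and it belongs to $\MM((1+\epsilon)\K)$ because $\K$ is convex. The factor $1+\epsilon$ is harmless, since $\Pi_E(M)$ and $\kappa(M)$ are unchanged when $M$ is multiplied by a positive number.
\medskip

\noindent{\bf Proof of Theorem \ref{main}:} There are three steps.
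\medskip

\noindent{\it Step 1: The lower bound.} Under $\gamma_M$, the covariance of $\xi\cdot x$ and $\eta\cdot x$ is $\langle\xi,\eta\rangle_M$. Hence the conditional expectation of $\xi\cdot x$ given $P_Ex$ is $(\Pi_E(M)\xi)\cdot x$. Testing (\ref{var}) on linear functions shows that $\kappa\ge\kappa(M)$ is necessary.
\medskip

\noindent{\it Step 2: Uniformly convex measures.} Let $\mu\in\MM(\K)$ be uniformly convex, let $f\in C_c^\infty(\R^n)$, and put $\xi=\pi(\nabla f)$. We claim that for every subspace $E$,
\begin{equation}\label{each}
\Var_\mu(f_{(E)})\le\EE\,|\Pi_E(\bar H)\xi|_{\bar H}^2\ .
\end{equation}
Let $g=\varphi\circ P_E$ with $\varphi\in C_c^\infty(E)$. Then $\eta=\pi(\nabla g)$ lies in $E$. Using (\ref{id}) for the pairs $(f,g)$ and $(g,g)$,
\begin{align*}
\Cov_\mu(f_{(E)},g)=\Cov_\mu(f,g)&=\EE\,\langle\Pi_E(\bar H)\xi,\eta\rangle_{\bar H}\\
&\le\Big(\EE\,|\Pi_E(\bar H)\xi|_{\bar H}^2\Big)^{1/2}\Var_\mu(g)^{1/2}\ .
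\end{align*}
Letting $g$ tend to $f_{(E)}$ in $L^2(\mu)$ proves (\ref{each}). The pair $(\bar H,\xi)$ is the same for all $E$, and $\bar H\in\K$. Therefore
$$\sum_jc_j\Var_\mu(f_{(E_j)})\le\EE\big[\kappa(\bar H)\,|\xi|_{\bar H}^2\big]\le\kappa_{\mathcal G}(\K)\Var_\mu(f)\ .$$
This extends to all $f\in L^2(\mu)$ by density.
\medskip

\noindent{\it Step 3: The general case.} Put
\begin{equation}\label{dir}
\mathcal E^\mu_E(f)=\Var_\mu(f)-\Var_\mu(f_{(E)})=\inf_{\varphi\in C_c(\R^n)}\int(f-\varphi\circ P_E)^2\dd\mu\ .
\end{equation}
The last expression shows that $\mathcal E_E^{\mu_\epsilon}(f)\le Z_\epsilon^{-1}\mathcal E_E^\mu(f)$. So Step 2, applied to $\mu_\epsilon$, gives
$$\Big(\sum_jc_j-\kappa_{\mathcal G}(\K)\Big)\Var_{\mu_\epsilon}(f)\le Z_\epsilon^{-1}\sum_jc_j\,\mathcal E^\mu_{E_j}(f)$$
for $f\in L^2(\mu)$. Letting $\epsilon\to0$ yields (\ref{var}) with $\kappa=\kappa_{\mathcal G}(\K)$.

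By (\ref{dir}), the function $E\mapsto\mathcal E_E^\mu(f)$ is upper semicontinuous, hence measurable. All three steps therefore apply to integrals in place of sums. \qed
\medskip

Suppose that $\sum_jc_jP_{E_j}=\id$, so that $\kappa(\id)=1$. Comparing $|\cdot|_M$ with the Euclidean norm on both sides of (\ref{adj}) gives
\begin{equation}\label{KL}
\kappa_{\mathcal G}(\K_L)\le L\ .
\end{equation}

We turn to the entropy. For $\mu=\gamma_M$, inequality (\ref{ent}) holds with $\kappa=\kappa(M)$. Indeed, the substitution $x=M^{-1/2}x'$ reduces this to $M=\id$, where it is the geometric Brascamp--Lieb inequality \cite{CC,BCLM}. (That case is also contained in Theorem \ref{entropy} below.) Question (1) thus asks whether (\ref{ent}) holds on all of $\MM(\K)$ with $\kappa=\kappa_{\mathcal G}(\K)$.

\begin{prop}\label{counter}
Let $L>1$, and let $E_1,\dots,E_n$ be the coordinate axes, with $c_j=1$. There is a measure $\mu\in\MM(\K_L)$ with bounded Hessian for which (\ref{ent}) forces
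$$\kappa\ge n^{(L-1)/(2L)}\ .$$
For large $n$, this exceeds $\kappa_{\mathcal G}(\K_L)$.
\end{prop}

\noindent{\bf Proof:} Let $p=1+1/L$, and let $V(x)=(1+|x|^2)^{p/2}$ plus a normalizing constant. Then
$$H(x)=p\,(1+|x|^2)^{p/2-1}\left(\id-(2-p)\frac{x\otimes x}{1+|x|^2}\right)\ .$$
The eigenvalues of the last factor lie in $[p-1,1]$. Hence $H$ is bounded and takes values in $\K_L$.

Let $Q=[R,R+1]^n$ and $f=1_Q/\mu(Q)$. As $R\to\infty$,
$$S(f)=-\ln\mu(Q)=(1+o(1))\,n^{p/2}R^p\ .$$
The probability density $f_{(E_j)}$ vanishes outside $\{x_j\ge R\}$. By Jensen's inequality,
$$S(f_{(E_j)})\ge-\ln\mu\{|x|\ge R\}=(1+o(1))\,R^p\ .$$
Thus $\kappa\ge n^{1-p/2}=n^{(L-1)/(2L)}$. The last assertion follows from (\ref{KL}). \qed
\medskip

In this example the $n$ marginal entropies are governed by $n$ different regions of $\R^n$. This suggests letting each subspace choose its own matrix from $\K$. Define
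$$N_E(\xi)=\sup_{M\in\K}|\Pi_E(M)\xi|\ ,\qquad a=\Big\|\sum_jc_jP_{E_j}\Big\|\ ,\qquad b=\sup_{|\xi|=1}\sum_jc_jN_{E_j}(\xi)^2\ ,$$
where all norms are Euclidean. Let $W^{1,2}(\mu)$ be the closure of $C_c^\infty(\R^n)$ for the norm $\mu(f^2+|\nabla f|^2)^{1/2}$, and let
$$I(f)=\int\frac{|\nabla f|^2}f\dd\mu$$
be the Fisher information relative to $\mu$.

\begin{thm}\label{entropy}
Suppose that $b<\infty$, and let $\mu\in\MM(\K)$ have a Hessian of at most polynomial growth. Then for every probability density $f$,
\begin{equation}\label{entab}
\sum_{j=1}^mc_jS(f_{(E_j)})\le\sqrt{ab}\ S(f)\ .
\end{equation}
If $\mu$ is also uniformly convex, then for $f\in W^{1,2}(\mu)$ bounded below by a positive constant,
\begin{equation}\label{fisher}
\sum_{j=1}^mc_jI(f_{(E_j)})\le b\,I(f)\ .
\end{equation}
\end{thm}

As in \cite{CC}, we prove the Fisher information inequality first. Differentiating a conditional expectation produces a covariance on the fiber. Estimating that covariance is a standard step in the two-scale method \cite{GOVW}. Theorem \ref{identity} lets us evaluate it.

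\begin{lm}\label{grad}
Let $\mu\in\MM(\K)$ be uniformly convex, with a Hessian of at most polynomial growth. Let $E$ be a subspace for which $N_E$ is finite. If $f\in W^{1,2}(\mu)$, then $f_{(E)}\in W^{1,2}(\mu)$ and
\begin{equation}\label{gradb}
|\nabla f_{(E)}|\le\big(N_E(\nabla f)\big)_{(E)}\qquad\text{almost everywhere.}
\end{equation}
\end{lm}

\noindent{\bf Proof:} We may suppose that $E$ and $F=E^\perp$ are nonzero. Write $x=(y,z)\in E\oplus F$, and let $\mu_y$ be the conditional measure on the fiber over $y$. It is admissible and uniformly convex, with Hessian $H_{FF}$. For $f\in C_c^\infty(\R^n)$, the growth hypotheses allow differentiation under the integral sign, and
$$\nabla f_{(E)}(y)=\mu_y(\nabla_yf)-\Cov_{\mu_y}(\nabla_yV,f)\ .$$
The components of $\nabla_yV$ belong to $\mathcal D_{\mu_y}$, and their gradients along the fiber are the rows of $H_{EF}$.

Let $\pi$ be the random measure that Theorem \ref{identity} associates with $\mu_y$. Put $\bar H=\pi(H)\in\K$ and $\xi=\pi(\nabla f)$, where we average the full Hessian and the full gradient. By (\ref{id}) and (\ref{block}),
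$$\nabla f_{(E)}(y)=\EE\big[\xi_E-\bar H_{EF}\bar H_{FF}^{-1}\xi_F\big]=\EE\big[\Pi_E(\bar H)\xi\big]\ .$$
Since $N_E$ is a seminorm,
$$|\nabla f_{(E)}(y)|\le\EE\,N_E(\xi)\le\EE\,\pi(N_E(\nabla f))=\mu_y(N_E(\nabla f))\ .$$
This proves (\ref{gradb}) for $f\in C_c^\infty(\R^n)$. For such $f$, the function $f_{(E)}$ is bounded with bounded gradient, and so lies in $W^{1,2}(\mu)$. As $N_E\le C|\cdot|$, the map $f\mapsto f_{(E)}$ is bounded for the $W^{1,2}$ norm, and the lemma follows by density. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{entropy}:} Suppose first that $\mu$ is uniformly convex. By (\ref{gradb}) and the conditional Cauchy--Schwarz inequality,
$$\frac{|\nabla f_{(E_j)}|^2}{f_{(E_j)}}\le\left(\frac{N_{E_j}(\nabla f)^2}f\right)_{(E_j)}\ .$$
Multiplying by $c_j$, summing and integrating gives (\ref{fisher}).

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ be the generator of the Dirichlet form $\mu(|\nabla f|^2)$ on $W^{1,2}(\mu)$. Let $f$ be a probability density with $\delta\le f\le1/\delta$ for some $\delta>0$. Put $u=e^{t\mathcal L}f$ and $u_j=u_{(E_j)}$. These functions satisfy the same bounds as $f$. For $t>0$, the function $u$ lies in the domain of $\mathcal L$, and it is $C^1$ in $t$ with values in $L^2(\mu)$. It tends to $f$ as $t\to0$, and to $1$ as $t\to\infty$ by the upper bound in (\ref{two}). We have $\frac{\rm d}{{\rm d}t}S(u)=-I(u)$.

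The flow need not commute with taking marginals. However, $\ln u_j$ is a function of $P_{E_j}x$, and it lies in $W^{1,2}(\mu)$ by Lemma \ref{grad}. Hence
\begin{align*}
-\frac{\rm d}{{\rm d}t}S(u_j)=-\int(\mathcal Lu)\ln u_j\dd\mu&=\int P_{E_j}\nabla u\cdot\frac{\nabla u_j}{u_j}\dd\mu\\
&\le\left(\int\frac{|P_{E_j}\nabla u|^2}u\dd\mu\right)^{1/2}I(u_j)^{1/2}\ .
\end{align*}
In the last step we used $\int u\,|\nabla u_j|^2u_j^{-2}\dd\mu=I(u_j)$. Summing over $j$ and using (\ref{fisher}),
$$-\frac{\rm d}{{\rm d}t}\sum_jc_jS(u_j)\le\big(aI(u)\big)^{1/2}\big(bI(u)\big)^{1/2}=-\sqrt{ab}\ \frac{\rm d}{{\rm d}t}S(u)\ .$$
Integration over $(0,\infty)$ gives (\ref{entab}) for such $f$.

If $\mu$ is not uniformly convex, apply this to the measure $\mu_\epsilon$ of (\ref{eps}) and the density $f/\mu_\epsilon(f)$, and let $\epsilon\to0$. The right side of (\ref{entab}) converges. The inequality survives because relative entropy is jointly lower semicontinuous in its two measures. Finally, a general $f$ is the limit in $L^1(\mu)$ of the normalized truncations of $f$ to $[\delta,1/\delta]$. Their entropies tend to $S(f)$, and lower semicontinuity applies again. \qed
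\medskip

\noindent{\bf Remark:} For $\K=\{\id\}$ we have $a=b=\kappa(\id)$, so (\ref{entab}) is sharp. It can be sharp for larger sets as well. Take the two coordinate axes in $\R^2$ with unit weights, and let $\K$ be defined by $|M_{12}|\le\tau\min(M_{11},M_{22})$, where $0<\tau<1$. Then $a=1$ and $b=(1+\tau)^2$ by (\ref{block}), while $\kappa(M)=1+\tau$ for $M_{11}=M_{22}=1$ and $M_{12}=\tau$. By \cite[Theorem 2.1]{CC}, every instance of (\ref{entab}) is equivalent to a Brascamp--Lieb type inequality for $\mu$ with constant one.

\begin{cor}\label{root}
Let $u_1,\dots,u_m$ be unit vectors with $\sum_jc_j\,u_j\otimes u_j=\id$, and let $E_j=\R u_j$. If $\mu\in\MM(\K_L)$ has a Hessian of at most polynomial growth, then (\ref{ent}) holds with
$$\kappa=1+\frac{L-1}{2\sqrt L}\,\sqrt{n-1}\ .$$
\end{cor}

\noindent{\bf Proof:} Let $M\in\K_L$, scaled so that $\lambda_{\min}(M)=1$. Since $(M-\id)(L\,\id-M)\ge0$,
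$$(1+L)\,w\cdot Mw\ge|Mw|^2+L|w|^2\ge2\sqrt L\,|w|\,|Mw|\ .$$
This is Kantorovich's inequality. It says that the tangent of the angle between $w$ and $Mw$ is at most $\tau=(L-1)/(2\sqrt L)$. For $w\in F$, the angle between $Mw$ and $F$ is no larger, so $|M_{EF}w|\le\tau|M_{FF}w|$. By (\ref{block}),
$$N_E(\xi)\le|P_E\xi|+\tau|P_{E^\perp}\xi|\ .$$
Here $a=1$ and $\sum_jc_j=n$. Minkowski's inequality now gives $\sqrt b\le1+\tau\sqrt{n-1}$. \qed
\medskip

By Proposition \ref{counter}, no bound of the form $C(L)\,n^\theta$ with a fixed $\theta<1/2$ holds for all $L$. We do not know the exact exponent for a given $L$.

\section{Consequences of the covariance identity}

Theorem \ref{main} concerns one linear inequality between covariances. In fact all such inequalities pass from Gaussians to $\MM(\K)$, whatever the signs of their coefficients.

\begin{thm}\label{gram}
Let $\mu\in\MM(\K)$, and for $j\le m$ let $g_j\in L^2(\mu)$ be a function of $P_{E_j}x$. Then the matrix $\big(\Cov_\mu(g_i,g_j)\big)_{i,j}$ lies in the closed convex hull of
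$$\Big\{\big(\langle\xi_i,\xi_j\rangle_M\big)_{i,j}\ :\ M\in\K,\ \xi_1\in E_1,\dots,\xi_m\in E_m\Big\}\ .$$
\end{thm}

\noindent{\bf Proof:} If $\mu$ is uniformly convex and $g_j=\varphi_j\circ P_{E_j}$ with $\varphi_j\in C_c^\infty(E_j)$, use (\ref{id}) with $\xi_j=\pi(\nabla g_j)$. Density gives the statement for all $g_j$. The displayed set is unchanged when $\K$ is replaced by $(1+\epsilon)\K$. The general case therefore follows from (\ref{eps}) and dominated convergence. \qed
\medskip

For example, if $\mu\in\MM(\K_L)$, then for all square integrable functions of the single coordinates,
$$\frac1L\sum_{j=1}^n\Var_\mu\big(g_j(x_j)\big)\le\Var_\mu\Big(\sum_{j=1}^ng_j(x_j)\Big)\le L\sum_{j=1}^n\Var_\mu\big(g_j(x_j)\big)\ .$$
For Gaussian $\mu$, the reduction of both bounds to linear functions is due to Guo and Zhang \cite{GZ}.

Next we apply (\ref{id}) to linear functions.

\begin{thm}\label{stein}
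Let $\mu\in\MM(\K)$ be uniformly convex. There is a random matrix $\bar H\in\K$ such that $\EE\bar H=\mu(H)$ and the covariance matrix of $\mu$ is $\EE\big[\bar H^{-1}\big]$. Moreover, there is a measurable map $T$ from $\R^n$ to the convex hull of $\{M^{-1}:M\in\K\}$ such that
\begin{equation}\label{sk}
\Cov_\mu(x,f)=\int T(x)\nabla f(x)\dd\mu(x)\qquad\text{for all }f\in C_c^\infty(\R^n)\ .
\end{equation}
\end{thm}

\noindent{\bf Proof:} The first statement is (\ref{id}) for linear $f$ and $g$. For the second, let $X$ have conditional law $\pi$ given $\pi$. Then $X$ has law $\mu$, and (\ref{id}) reads $\Cov_\mu(x,f)=\EE[\bar H^{-1}\nabla f(X)]$. The matrix $\bar H^{-1}$ is bounded, and we take $T(x)=\EE[\bar H^{-1}\mid X=x]$. \qed
\medskip

\noindent{\bf Remark:} A map satisfying (\ref{sk}) is called a Stein kernel. Fathi \cite{F} constructed symmetric positive Stein kernels from moment maps, and bounded them above for uniformly convex measures. The kernel in Theorem \ref{stein} satisfies at once every convex constraint that holds for the inverses of the matrices in $\K$.

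As an illustration, take a finite connected graph, fix the height at one vertex, and let $V(x)=\sum_{\{i,j\}}\psi(x_i-x_j)$, summed over the edges, with $\psi$ even and $C^2$ and $0<\alpha\le\psi''\le\beta$. Then $\bar H$ is the Laplacian of the graph with conductances $\pi(\psi''(x_i-x_j))\in[\alpha,\beta]$. So the covariance of this interface model is exactly an average of Green functions of electrical networks. In the usual random walk representation \cite{HS,DGI} the conductances evolve in time, while here they are static.
\medskip

Our last consequence is a form of Pr\'ekopa's theorem for an arbitrary convex constraint.

\begin{thm}\label{prekopa}
Let $\mu\in\MM(\K)$ be uniformly convex, with a Hessian of at most polynomial growth. Let $e^{-U}$ be the Lebesgue density of its marginal on a proper nonzero subspace $E$, and let $F=E^\perp$. Then at every point, $\nabla^2U$ lies in the convex hull of
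$$\{M_{EE}-M_{EF}M_{FF}^{-1}M_{FE}\ :\ M\in\K\}\ .$$
\end{thm}

\noindent{\bf Proof:} Use the notation of the proof of Lemma \ref{grad}. Differentiating twice under the integral sign and applying (\ref{id}) on the fiber,
$$\nabla^2U(y)=\mu_y(H_{EE})-\Cov_{\mu_y}(\nabla_yV,\nabla_yV)=\EE\big[\bar H_{EE}-\bar H_{EF}\bar H_{FF}^{-1}\bar H_{FE}\big]\ .$$
Since $\bar H\in\K$, the claim follows. \qed
\medskip

Gaussian measures show that no smaller convex set will do. The Schur complement is concave, so the last formula also implies the lower bound on $\nabla^2U$ of Brascamp and Lieb \cite[Theorem 4.2]{BL}.

\section{Two inequalities for eigenvalues}

When $\sum_jc_j=1$, the map $f\mapsto\sum_jc_jf_{(E_j)}$ is the transition operator of a reversible Markov chain. The chain chooses $j$ with probability $c_j$ and resamples $x$ given $P_{E_j}x$. Its spectral gap is
$$\inf_f\ \frac{\sum_jc_j\,\mathcal E^\mu_{E_j}(f)}{\Var_\mu(f)}\ ,$$
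over nonconstant $f\in L^2(\mu)$. By Theorem \ref{main}, the infimum of this gap over $\MM(\K)$ is its infimum over the Gaussians in $\MM(\K)$.

For two standard chains, a lower bound on the Gaussian gap is implied by a convex condition on $M$. That condition then needs to be checked only at one point $x$ at a time.

First split the coordinates into $m$ blocks, with corresponding subspaces $F_1,\dots,F_m$. The {\em Gibbs sampler} is the chain with $E_j=F_j^\perp$ and $c_j=1/m$. Let $B(M)$ be the block diagonal part of $M$.

\begin{thm}\label{gibbs}
Let $\mu$ be admissible, and suppose that for some $\lambda>0$,
\begin{equation}\label{local}
H(x)\ge\lambda\,B(H(x))\qquad\text{for every }x\ .
\end{equation}
Then the Gibbs sampler has spectral gap at least $\lambda/m$. For a Gaussian measure and the largest $\lambda$ satisfying (\ref{local}), this is an equality.
\end{thm}

\noindent{\bf Proof:} The set $\K=\{M>0:M\ge\lambda B(M)\}$ is convex, since $B$ is linear. For $M\in\K$, (\ref{block}) gives
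$$\sum_{j=1}^m\Big(|\xi|_M^2-|\Pi_{E_j}(M)\xi|_M^2\Big)=\xi\cdot B(M)^{-1}\xi\ge\lambda\,|\xi|_M^2\ .$$
Thus $\kappa(M)\le1-\lambda/m$, with equality if $\lambda$ is the largest number with $M\ge\lambda B(M)$. Apply Theorem \ref{main} to $\K$ for the first statement, and to $\{M\}$ for the second. \qed
\medskip

\noindent{\bf Remark:} The theorem of \cite{ALZ} gives contraction of the entropy, which is a stronger conclusion, but it requires a global upper bound on the Hessian of the interaction. Condition (\ref{local}) does not. On a finite graph of maximal degree $d$, consider the anharmonic potential
$$V(x)=\sum_i\Big(\frac{x_i^2}2+\frac{x_i^4}{12}\Big)+\frac J{12}\sum_{\{i,j\}}(x_i-x_j)^4\ ,\qquad J\ge0\ ,$$
with one block for each vertex. With $w_{ij}=(x_i-x_j)^2$,
$$v\cdot Hv=\sum_i(1+x_i^2)v_i^2+J\sum_{\{i,j\}}w_{ij}(v_i-v_j)^2\ ,$$
and $v\cdot B(H)v$ is the same expression with $v_i^2+v_j^2$ in place of $(v_i-v_j)^2$. Label an edge so that $|x_i|\ge|x_j|$. Then $w_{ij}\le4x_i^2$, and
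$$w_{ij}(v_i^2+v_j^2)\le12\,x_i^2v_i^2+2\,w_{ij}(v_i-v_j)^2\ .$$
Hence (\ref{local}) holds with $\lambda=1/(2+12Jd)$, for every $J$ and whatever the size of the graph.
\medskip

The second chain is {\em hit-and-run}. It chooses a direction $\theta$ according to the uniform probability measure ${\rm d}\theta$ on $S^{n-1}$, and resamples $x$ on the line $x+\R\theta$. Here $E=\theta^\perp$.

\begin{thm}\label{hit}
For every admissible $\mu=e^{-V}{\rm d}x$, the spectral gap of hit-and-run is at least
$$\inf_x\ \frac{\lambda_{\min}(\nabla^2V(x))}{\Delta V(x)}\ .$$
There is equality for the standard Gaussian measure.
\end{thm}

\noindent{\bf Proof:} Call the infimum $\lambda$. The set $\K=\{M>0:M\ge\lambda(\tr M)\,\id\}$ is convex, and $\mu\in\MM(\K)$. By (\ref{block}) and the integral form of Theorem \ref{main}, it suffices to show that for $M\in\K$,
\begin{equation}\label{hr}
\int_{S^{n-1}}\frac{\theta\otimes\theta}{\theta\cdot M\theta}\dd\theta\ge\lambda\,M^{-1}\ .
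\end{equation}
We may take $M$ diagonal, with entries $h_1\le\dots\le h_n$. The left side of (\ref{hr}) is then diagonal by symmetry. By the Cauchy--Schwarz inequality, its $i$th entry is at least
$$\frac{\big(\int\theta_i^2\dd\theta\big)^2}{\int\theta_i^2\,(\theta\cdot M\theta)\dd\theta}=\frac{n+2}{n\,(\tr M+2h_i)}\ .$$
Since $h_i\ge h_1$ and $nh_1\le\tr M$,
$$\frac{(n+2)\,h_i}{n\,(\tr M+2h_i)}\ge\frac{(n+2)\,h_1}{n\,(\tr M+2h_1)}\ge\frac{h_1}{\tr M}\ge\lambda\ .$$
This proves (\ref{hr}). For the standard Gaussian we have $\lambda=1/n$, and linear functions show that the gap is no larger. \qed
\medskip

In particular, hit-and-run has spectral gap at least $1/(1+(n-1)L)$ for every measure in $\MM(\K_L)$. This includes the measure of Proposition \ref{counter}, whose Hessian tends to zero at infinity.

\end{document}
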